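# Mixtures of Regressions with Varying Mixing Proportions: Efficient Estimation and a Sharp Smoothness Threshold

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine how precisely the coefficients and variances of a normal mixture of linear regressions can be estimated when the mixing proportions are unknown functions of a $d$-dimensional covariate $Z$. We assume a known number of distinct components, proportions bounded away from zero, and predictors with finite second moments and no mass on hyperplanes. Under these conditions alone we construct a root-$n$ consistent, asymptotically normal estimator, which is efficient when all predictors are coordinates of $Z$. Suppose further that the proportions have Hölder smoothness $s>0$ and that the conditional law of the other predictors given $Z$ has smoothness $t\ge0$. A second estimator, which uses neither $s$ nor $t$, attains the semiparametric efficiency bound whenever $s+t>d/2$. When $s+t<d/2$, the first estimator is locally asymptotically minimax, with the exact constant, at every interior point of the class where $Z$ has a bounded density. Thus the rate is root-$n$ on both sides of the threshold, while the optimal covariance changes from one explicit matrix to another.

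**Keywords:** Mixture of regression models, Semiparametric efficiency, Local asymptotic minimaxity, Hölder smoothness, Cross-fitting

## 1. INTRODUCTION

A mixture of regressions describes a population made of latent groups, each with its own regression line. The group sizes often change with a covariate. Young and Hunter (2010) and Huang and Yao (2012) therefore studied the model

$$Y\mid X=x,\,Z=z\ \sim\ \sum_{c=1}^C\pi_c(z)\,N(\mathbf x^\top\beta_c,\sigma_c^2),\qquad \mathbf x=(1,x^\top)^\top, \tag{1.1}$$

where the functions $\pi_c$ are unknown. The parameter of interest is $\eta=(\beta_c,\sigma_c^2)_{c\le C}$.

Theorem 2 of Huang and Yao (2012) gives root-$n$ asymptotic normality of a backfitting estimator of $\eta$. It requires a scalar $Z$, twice differentiable proportions, a smooth joint density, sixth moments, an undersmoothed bandwidth and a nonsingular local information matrix. Its covariance has sandwich form. Xiang and Yao (2020) treated multivariate covariates through a single index and proved asymptotic normality of a fully iterated estimator, again with undersmoothing. Xue and Yao (2022) fitted the proportions by neural networks. Xiang, Yao and Yang (2019) review the area. General routes to efficiency, such as profile likelihood (Severini and Wong, 1992) and debiased machine learning (Chernozhukov et al., 2018), typically require nuisance estimates that converge faster than $n^{-1/4}$, or a product of rates faster than $n^{-1/2}$. To our knowledge, neither the smoothness needed in (1.1) nor the best precision available without it has been determined.

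Two information matrices govern the answer. The first, $\mathcal I_Z$, is the efficient information in (1.1). The second, $\mathcal I_W\le\mathcal I_Z$, belongs to the larger model in which the proportions may depend on all covariates. Let $s>0$ be the smoothness of the proportions, and $t\ge0$ that of the conditional law of the other predictors given $Z\in[0,1]^d$. Under the basic conditions listed in the abstract, we prove the following.

(a) The covariance $\mathcal I_W^{-1}$ is attained for all measurable proportions and every $d$.

(b) The covariance $\mathcal I_Z^{-1}$ is attained by a single estimator whenever $s+t>d/2$. For scalar $Z$, any $s>1/2$ suffices, with no smoothness condition on the covariate distribution.

(c) If $s+t<d/2$, the exact local minimax covariance is $\mathcal I_W^{-1}$ at interior points where $Z$ has a bounded density. If the two matrices differ at such a point, no estimator is efficient at every fixed distribution of the class. For estimators with a locally uniform limit law, the bound $\mathcal I_W^{-1}$ also holds when $s+t=d/2$ and $t>0$.

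Several ingredients come from earlier work. Exact unbiasedness of projected scores in models that are linear in the nuisance parameter is classical (Bickel et al., 1993; van der Vaart, 1996). It also underlies functional differencing (Bonhomme, 2012; Bonhomme, Jochmans and Weidner, 2026), and it is the idea behind (a). The product of approximation errors that gives $s+t>d/2$ goes back to Donald and Newey (1994) for partially linear regression; see also Newey and Robins (2018). Our lower bound compares mixtures over random local perturbations, as in Robins et al. (2009), where the *rate* deteriorates below the threshold. Ritov and Bickel (1990) and Robins and Ritov (1997) showed that information bounds can be unattainable without smoothness. The main contribution here is the matching pair (b) and (c), which identifies the exact covariance on each side of the threshold in (1.1).

Section 2 defines the estimators and states the theorems. Section 3 works out three examples, including a comparison with backfitting. Section 4 discusses what remains open, and Section 5 contains the proofs.

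## 2. ESTIMATION PROCEDURE AND ASYMPTOTIC PROPERTIES

### 2.1 The Model and Its Two Information Matrices

Write the covariates as $W=(V,Z)\in\mathbb R^q\times[0,1]^d$. The predictor $X\in\mathbb R^p$ consists of $V$ and a known, possibly empty, set of coordinates of $Z$. We allow $q=0$. The number $C\ge2$ is known. Let $\mathcal H\subset\mathbb R^k$, $k=C(p+2)$, be the open set of $\eta$ with positive variances and distinct pairs $(\beta_c,\sigma_c^2)$. We identify a distribution $P$ with $(\eta,\pi,\mu)$, where $\mu$ is the law of $W$, and we observe $n$ independent copies of $(Y,W)$.

For $s>0$, let $r$ be the largest integer strictly below $s$. The norm $\|g\|_s$ on $[0,1]^d$ is the sum of the supremum norms of the derivatives of $g$ up to order $r$ and the $(s-r)$-Hölder constants of those of order $r$.

**Regularity Conditions**

A. $\eta\in\mathcal H$, $E|V|^2<\infty$, and $P(b^\top\mathbf x=0)=0$ for every $b\ne0$.

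B. The $\pi_c$ are measurable and $\pi_c\ge\epsilon>0$.

C. $\|\pi_c\|_s\le L$ for all $c$, where $s>0$.

D. If $t>0$, some version of the conditional distribution satisfies $\|P(V\in A\mid Z=\cdot)\|_t\le L$ for all Borel sets $A$. If $t=0$, nothing is assumed.

Let $\mathcal P_\epsilon$ be the class defined by A and B, and $\mathcal P_\epsilon(s,t,L)$ the class defined by A–D. Neighborhoods are measured by

$$\varrho(P,P_0)=|\eta-\eta_0|+\int(1+|v|^2)\,d|\mu-\mu_0|+\int|\pi-\pi_0|\,d\mu_0 .$$

Let $f_c(y)$ be the $N(\mathbf x^\top\beta_c,\sigma_c^2)$ density and $\mathbf f=(f_1,\dots,f_C)^\top$. For a positive probability vector $\alpha$, put $f_\alpha=\alpha^\top\mathbf f$ and

$$S=\partial_\eta\log f_\alpha,\quad R=\frac{\mathbf f}{f_\alpha},\quad J=\int RR^\top f_\alpha\,dy,\quad K=\int SR^\top f_\alpha\,dy,\quad T=J^{-1}R .$$

For *every* $\alpha$, whenever $J$ is invertible,

$$\int T\,\mathbf f^\top dy=I_C,\qquad \int(S-KT)\,\mathbf f^\top dy=0,\qquad J\alpha=\mathbf 1,\qquad K\alpha=0. \tag{2.1}$$

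Thus, at the true $\eta$, the statistic $T$ is unbiased for $\pi(Z)$ and $S-KT$ has mean zero, whatever working value $\alpha$ is used.

Now evaluate these quantities at the true $\eta$ and at $\alpha=\pi(Z)$. Set $\Gamma=E(K\mid Z)E(J\mid Z)^{-1}$ and $U=K-\Gamma J$, so that $E(U\mid Z)=0$ and $\Gamma\mathbf 1=0$. Define

$$S_W=S-KT,\qquad S_Z=S-\Gamma R=S_W+UT .$$

These are the residuals of $S$ after projection on the scores for proportions that depend on $W$ and on $Z$, respectively. Both have conditional mean zero given $W$. Their covariance matrices satisfy

$$\mathcal I_Z=\mathcal I_W+E(UJ^{-1}U^\top). \tag{2.2}$$

Lemma 1 shows that $J$ is almost surely invertible and that $\mathcal I_W$ is positive definite. By (2.2), $\mathcal I_Z=\mathcal I_W$ if and only if $KJ^{-1}$ is almost surely a function of $Z$. This always holds when $q=0$.

### 2.2 Estimation Procedure

Split the sample into three parts of size $N=\lfloor n/3\rfloor$. We describe the procedure for large $n$.

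**Step 1 (pilot estimate, first part).** For $u\in\mathbb R^{C+1}$ and $\nu\in\mathbb R^p$, let $e(y)=(e^{\mathrm iu_jy})_{j\le C+1}$ and $g_c=\int e(y)f_c(y)\,dy$. Put

$$m_\eta(y,x)(u,\nu)=e^{\mathrm i\nu^\top x-|x|^2}\det[e(y),g_1,\dots,g_C].$$

We regard $m_\eta(y,x)$ as an element of $L^2$ of the standard normal law of $(u,\nu)$, in the manner of Bierens (1982). Let $\Psi_N(\eta)$ be its sample mean. Let $\tilde\eta$ minimize

$$\|\Psi_N(\eta)\|+N^{-1/2}\{|\eta|+1/\mathrm{dist}(\eta,\mathcal H^c)\}\quad\text{over }\mathcal H. \tag{2.3}$$

Let $\bar\alpha=\mathbf 1/C$. Call $w$, or an observation with covariate $w$, *good* if $|x|\le\log n$ and the smallest eigenvalue of $J(x;\tilde\eta,\bar\alpha)$ is at least $1/\log n$.

**Step 2 (proportions, second part).** Partition $[-l,l)^q\times[0,1]^d$ into dyadic cubes of side $2^{-l}$, called *boxes*. Here $l$ is the largest integer that gives at most $\sqrt{\log n}$ boxes. Their projections on $[0,1]^d$ are the *coarse cubes*.

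On each coarse cube, let $\tilde\pi$ be the average of $T(Y_i,X_i;\tilde\eta,\bar\alpha)$ over the good observations. Its entries sum to one by (2.1). If there are fewer than $\sqrt n$ good observations, or if some entry is not positive, use $\bar\alpha$ instead.

**Step 3 (weights, covariates of the third part).** A tilde and an index $i$ denote evaluation at $(X_i,\tilde\eta,\tilde\pi(Z_i))$. In particular, $\tilde f_i=\tilde\pi(Z_i)^\top\mathbf f(\cdot\mid X_i;\tilde\eta)$. Let $G_i$ indicate that observation $i$ is good, and set $\tilde T_i=0$ when $G_i=0$.

Partition $[0,1]^d$ into *fine cubes* of side $\tau$, the largest power of two with $\tau^d\le(\log n)^4/n$. Let $N_Q$ be the number of $Z_i$ in the fine cube $Q$.

A *candidate* is a pair $(D,a)$. The set $D$ is a union of boxes all of whose points are good. The function $a$ takes $k\times C$ matrix values, is constant on boxes, and has entries in $[-\log n,\log n]$. Each candidate defines matrices $\hat U_i$ as follows.

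- Retain a fine cube $Q$ if at least $\max\{\log^2n,\,N_Q/\log n\}$ of its observations have $W_i\in D$.
- In each retained cube, regress $a(W_i)$ on the polynomials in $Z_i$ of degree at most $\lfloor\log\log n\rfloor$ by least squares, using only observations with $W_i\in D$. Let $\hat U_i$ be the residuals.
- Put $\hat U_i=0$ for all other observations.

Choose a candidate that minimizes

$$\sum_{i:\,G_i=1}\operatorname{tr}\{(\hat U_i-\tilde K_i)\tilde J_i^{-1}(\hat U_i-\tilde K_i)^\top\}. \tag{2.4}$$

**Step 4 (update, third part).** Put

$$\psi_i=G_i(\tilde S_i-\tilde K_i\tilde T_i)+\hat U_i\tilde T_i,\qquad \hat{\mathcal I}=\frac1N\sum_i\int\psi_i\tilde S_i^\top\tilde f_i\,dy,$$

and compute

$$\tilde\eta+\hat{\mathcal I}^{-1}N^{-1}\sum_i\psi_i(Y_i). \tag{2.5}$$

Use $\tilde\eta$ itself if $\hat{\mathcal I}$ is singular.

Rotate the three parts cyclically, match the component labels of the three results, and average them. This gives $\hat\eta_Z$. The same procedure with all $\hat U_i=0$ gives $\hat\eta_W$. Neither estimator uses $s$, $t$, $L$ or $\epsilon$.

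### 2.3 Asymptotic Properties

Estimates are compared with $\eta_0$ after the permutation of labels that brings them closest to it. Unless stated otherwise, information matrices are evaluated at $P_0$.

**Theorem 1.** *Let $P_n,P_0\in\mathcal P_\epsilon$ satisfy $\varrho(P_n,P_0)\to0$, and let the sample of size $n$ be drawn from $P_n$.*

*(a) We have $\sqrt n(\hat\eta_W-\eta_n)\xrightarrow{D}N(0,\mathcal I_W^{-1})$.*

*(b) If also $P_n\in\mathcal P_\epsilon(s,t,L)$ with $s>0$, $t\ge0$ and $s+t>d/2$, then $\sqrt n(\hat\eta_Z-\eta_n)\xrightarrow{D}N(0,\mathcal I_Z^{-1})$.*

*In each case $\hat{\mathcal I}$ converges in probability to the corresponding information matrix. If $P_n=P_0$, the estimators are asymptotically linear with influence functions $\mathcal I_W^{-1}S_W$ and $\mathcal I_Z^{-1}S_Z$, respectively.*

The next theorem shows that the threshold and both covariances are optimal. Write $\mathcal P=\mathcal P_\epsilon(s,t,L)$. Call $P_0$ an *interior point* if $P_0\in\mathcal P_{\epsilon_0}(s,t,L_0)$ for some $\epsilon_0>\epsilon$ and $L_0<L$.

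**Theorem 2.** *Let $s>0$ and $t\ge0$. Let $P_0$ be an interior point under which $Z$ has a bounded Lebesgue density.*

*(a) Put $\mathcal I=\mathcal I_Z$ if $s+t>d/2$, and $\mathcal I=\mathcal I_W$ if $s+t<d/2$. Let $\ell\ge0$ be bounded, continuous and symmetric, with convex sublevel sets. Then, in either case,*

$$\lim_{\delta\downarrow0}\ \liminf_{n\to\infty}\ \inf_{\hat\eta}\ \sup_{P\in\mathcal P:\ \varrho(P,P_0)\le\delta}E_P\,\ell\{\sqrt n(\hat\eta-\eta)\}=E\,\ell\{N(0,\mathcal I^{-1})\}.$$

*The same holds with $\limsup$. The value is attained by $\hat\eta_Z$ in the first case and by $\hat\eta_W$ in the second.*

*(b) Let $s+t\le d/2$ and $(s,t)\ne(d/2,0)$. Suppose that $\sqrt n(\hat\eta-\eta_n)$ has the same limit law along all sequences $P_n\in\mathcal P$ with $\varrho(P_n,P_0)\to0$. If this law has finite covariance $\Sigma$, then $\Sigma\ge\mathcal I_W^{-1}$.*

Below the threshold, therefore, knowing that the proportions do not depend on $V$ has no first-order value. The failure of efficiency is not an artifact of requiring uniformity.

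**Theorem 3.** *Let $s+t<d/2$, let $P_0$ be as in Theorem 2, and suppose that $\mathcal I_Z\ne\mathcal I_W$ at $P_0$. Then no estimator satisfies $\sqrt n\{\hat\eta-\eta(P)\}\xrightarrow{D}N\{0,\mathcal I_Z(P)^{-1}\}$, up to relabeling, for every fixed $P\in\mathcal P$.*

## 3. EXAMPLES

**Example 1 (comparison with backfitting).** Suppose that the conditions of Theorem 2 of Huang and Yao (2012) hold, with $Z$ supported on an interval. Then A–D hold with $d=1$, $s=2$ and $t=0$, so Theorem 1(b) applies.

Put $A(Z)=E(SS^\top\mid Z)$, $\Omega(Z)=E(S_ZS_Z^\top\mid Z)$ and $B=EA(Z)$. Block inversion of their local information matrix shows that their influence function is $B^{-1}A(Z)\Omega(Z)^{-1}S_Z$. Its covariance with $S_Z$ is the identity. Hence their asymptotic covariance equals

$$\mathcal I_Z^{-1}+\operatorname{Var}\big[\{B^{-1}A(Z)\Omega(Z)^{-1}-\mathcal I_Z^{-1}\}S_Z\big].$$

So $\hat\eta_Z$ is never asymptotically less precise. It improves on backfitting unless $A(Z)\Omega(Z)^{-1}$ is almost surely constant.

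**Example 2 (proportions that depend on the predictors).** Suppose that $Z$ is a coordinate of $X$. Given $Z=z$, the score for its slope is $z$ times the score for the intercept. The local information matrix is then singular, and Condition G of Huang and Yao (2012) fails. Their simulation and their data analysis both take $Z=X$.

Theorem 1 covers this case. When $Z=X$ we have $\mathcal I_W=\mathcal I_Z$, so under A and B the estimator $\hat\eta_W$ is efficient in every dimension, even if the proportions are nowhere continuous.

**Example 3 (the two bounds differ).** Suppose that the true variances are equal. Then $\mathcal I_Z=\mathcal I_W$ if and only if $V$ is almost surely a function of $Z$.

Sufficiency is clear. For necessity, integration by parts shows that the row of $K$ for the first intercept is $\pi_1\int f_1\,\partial_yR^\top dy$. If $c$ is the component with the largest mean at $x$, which is almost surely unique, then $R_c$ is strictly increasing in $y$. So this row is nonzero. The row for the slope of $V_j$ in the first component is $V_j$ times this row. If $KJ^{-1}$ is a function of $Z$, then so is each $V_j$.

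## 4. DISCUSSION

The extra information in (2.2) comes from comparing observations that have nearly the same $Z$ and different $V$. Below the threshold, joint oscillations of $\pi$ and of the law of $V$ can imitate a dependence of the proportions on $V$, and these comparisons become unreliable. The information $\mathcal I_W$ requires no such comparisons and survives.

Some questions remain. On the line $s+t=d/2$ we have not found the minimax risk over all estimators, and Theorem 2(b) omits the point $(d/2,0)$. Unknown $C$ and vanishing proportions are not covered. Our tuning sequences were chosen to simplify the proofs, and Step 1 is a nonconvex minimization. We make no claim about computation or finite-sample performance.

## 5. PROOFS

We write $M$ for a constant that may change from line to line, and $\|\cdot\|_{P_0}$ for the $L^2(P_0)$ norm. Matrix norms are Frobenius norms. An event holds *w.h.p.* if its probability tends to one.

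For $\eta$ near $\eta_0$ and $\min_c\alpha_c\ge\epsilon/2$,

$$|R|\le M,\quad |S|\le M(1+|x|^2)(1+y^2),\quad \int|S|^2f_\alpha\,dy\le M(1+|x|^2),\quad J(\alpha)\ge J(\bar\alpha)/C. \tag{5.1}$$

The third bound follows from Jensen's inequality, and the fourth from $f_\alpha\le Cf_{\bar\alpha}$. The functions $S\sqrt{f_\alpha}$ and $R\sqrt{f_\alpha}$ are continuous in $(x,\eta,\alpha)$ as elements of $L^2(dy)$. Since $KT$ is a projection of $S$, it also obeys the third bound.

**Lemma 1.** *If the pairs $(m_c,\sigma_c^2)$ are distinct, a sum of polynomial multiples of the $N(m_c,\sigma_c^2)$ densities vanishes identically only if every polynomial is zero. Consequently, under A and B, $J$ is almost surely positive definite and $\mathcal I_W$ is positive definite.*

**Proof.** Among the nonzero terms, take those with the largest variance and, among them, the one with the largest mean. This term dominates as $y\to\infty$, which proves the first claim. By A, the pairs $(\mathbf x^\top\beta_c,\sigma_c^2)$ are almost surely distinct, so $J>0$.

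Let $h=(b_c,\varsigma_c)_{c\le C}$. The derivative of $f_c$ in direction $h$ is $f_c$ times a polynomial in $y$. This polynomial is constant only if $\mathbf x^\top b_c=0$ and $\varsigma_c=0$. Hence, for any positive weights $\alpha$, possibly depending on $W$,

$$h^\top\partial_\eta f_\alpha\in\operatorname{span}(f_1,\dots,f_C)\ \text{ almost surely}\quad\Longrightarrow\quad h=0. \tag{5.2}$$

In particular, $h^\top S_W=0$ almost surely implies $h=0$. ∎

Lemmas 2–5 are stated in the setting of Theorem 1. Note that $P_n\to P_0$ in total variation.

**Lemma 2.** *After relabeling, $\tilde\eta-\eta_n=O_p(n^{-1/2})$.*

**Proof.** Let $\Psi_P(\eta)=E_Pm_\eta$. At the true parameter, the conditional mean of the first column of the determinant is a linear combination of the other columns. Hence $\Psi_{P_n}(\eta_n)=0$ and $\|\Psi_N(\eta_n)\|=O_p(N^{-1/2})$.

Comparing (2.3) at $\tilde\eta$ and at $\eta_n$ gives two conclusions. First, $\|\Psi_N(\tilde\eta)\|=O_p(N^{-1/2})$. Second, the expression in braces is $O_p(1)$ at $\tilde\eta$, so $\tilde\eta$ is tight in $\mathcal H$.

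Because of the factor $e^{-|x|^2}$, each $\eta$-derivative of $m_\eta(y,x)$ is bounded in norm, uniformly in $(y,x)$ and on compact subsets of $\mathcal H$. So each derivative of $\Psi_N-\Psi_{P_n}$ has mean square $O(1/N)$. Sobolev's inequality gives $\sup\|\Psi_N-\Psi_{P_n}\|=O_p(N^{-1/2})$ on compact sets. Thus

$$\|\Psi_{P_n}(\tilde\eta)\|=O_p(N^{-1/2}).$$

The same bounds show that $\Psi_{P_n}$ and its derivatives converge to those of $\Psi_{P_0}$, uniformly on compact sets.

Suppose that $\Psi_{P_0}(\eta)=0$ with $\eta\in\mathcal H$. Let $\alpha(x)=E_0\{\pi_0(Z)\mid X=x\}$. By uniqueness of Fourier transforms and continuity in $u$, for almost every $x$,

$$\det\Big[\sum_c\alpha_c(x)g_c(\eta_0),\,g_1(\eta),\dots,g_C(\eta)\Big]=0\quad\text{for all }u.$$

This determinant evaluates $C+1$ characteristic functions at $C+1$ arbitrary points, so those functions are linearly dependent. Off finitely many hyperplanes, the $f_c(\eta)$ are linearly independent, and $f_c(\eta_0)=f_{c'}(\eta)$ only if the two parameter pairs coincide. Lemma 1 then shows that every pair of $\eta_0$ is a pair of $\eta$. So $\eta$ is a permutation of $\eta_0$, and $\tilde\eta$ is consistent.

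Next, the determinant $\det[\sum_c\alpha_cg_c(\eta),g_1(\eta),\dots,g_C(\eta)]$ vanishes for all $\eta$. Differentiating this identity shows that the derivative of $\Psi_{P_0}$ at $\eta_0$ in direction $h$ is

$$-E_0\Big\{e^{\mathrm i\nu^\top X-|X|^2}\det\Big[\sum_c\alpha_c(X)\,\partial_hg_c,\,g_1,\dots,g_C\Big]\Big\}.$$

If this vanishes, the preceding argument and (5.2) give $h=0$. The derivative is therefore injective, and a Taylor expansion of $\Psi_{P_n}$ at $\eta_n$ gives the rate. ∎

Steps 2–4 commute with relabeling, so we assume from now on that $\tilde\eta$ is labeled as in Lemma 2.

Let $\mathcal O$ be the relatively open set of $w$ at which the pairs $(\mathbf x^\top\beta_{0c},\sigma_{0c}^2)$ are distinct. Then $\mu_0(\mathcal O)=1$. Choose finite unions of dyadic cubes $D_m\uparrow\mathcal O$ whose closures lie in $\mathcal O$. On each $D_m$, the matrix $J^{-1}$ is bounded uniformly in $\alpha$ and in $\eta$ near $\eta_0$. Hence all points of $D_m$ are good w.h.p., and only $o_p(N)$ observations are not good.

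**Lemma 3.** *W.h.p., $\min_{c,z}\tilde\pi_c(z)\ge\epsilon/2$. Moreover, $\int|\tilde\pi-\pi_0|\,d\mu_0=o_p(1)$.*

**Proof.** Condition on the first part and on the covariates of the second part. The summands in Step 2 are bounded by $M\log n$. By (2.1), their means are $\pi_n(Z_i)+O(|\tilde\eta-\eta_n|\log^2n)$.

Apply Chebyshev's inequality to the coarse cubes with at least $\sqrt n$ good observations, of which there are at most $\sqrt{\log n}$. Uniformly over these cubes, the average in Step 2 is within $o_p(1)$ of the corresponding average of the $\pi_n(Z_i)$. This proves the first claim.

Let $N_B$ be the number of observations in the coarse cube $B$. The cubes with fewer than $\max(\sqrt n,N_B/2)$ good observations contain $o_p(N)$ observations in total. Fix a bounded dyadic step function $\pi'$. On each of the other cubes,

$$N_B\,|\tilde\pi(B)-\pi'(B)|\le2\sum_{i:Z_i\in B}|\pi_n(Z_i)-\pi'(Z_i)|+o_p(1)N_B,$$

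uniformly in $B$. Also, $\sum_B|N_B/N-\mu_0(Z\in B)|=o_p(1)$. Summing over $B$ gives

$$\int|\tilde\pi-\pi'|\,d\mu_0\le2\int|\pi_0-\pi'|\,d\mu_0+o_p(1).$$

Such step functions are dense in $L^1$, which proves the second claim. ∎

From now on, sums run over the third part. We use the following consequence of Lemmas 2 and 3. Suppose that $|F(w,\eta,\alpha)|\le M(1+|v|^2)$ in the region of (5.1). Suppose also that, for almost every $w$, $F$ is continuous in $(\eta,\alpha)$ at $(\eta_0,\pi_0(z))$. Then

$$N^{-1}\sum_iF\{W_i,\tilde\eta,\tilde\pi(Z_i)\}\xrightarrow{P}E_0F\{W,\eta_0,\pi_0(Z)\}, \tag{5.3}$$

and the same holds with $G_i$ inserted in the sum.

To see this, note that the terms outside $D_m$ contribute at most $M\int_{D_m^c}(1+|v|^2)\,d\mu_0+o(1)$ in mean, which is small for large $m$. On $D_m$ the function $F$ is bounded. There we apply Chebyshev's inequality given the first two parts, replace $\mu_n$ by $\mu_0$, and use dominated convergence. The same argument gives

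$$N^{-1}\sum_i(1+|V_i|^2)\,|\tilde\pi(Z_i)-\pi_n(Z_i)|^2=o_p(1). \tag{5.4}$$

For an array of functions $\phi_i(y)$, write $\|\phi\|_N^2=N^{-1}\sum_i\int|\phi_i|^2\tilde f_i\,dy$. A function $\chi(y,w)$ defines the array $\chi(\cdot,W_i)$. Let $S_\bullet$ denote $S_W$ or $S_Z$, according to the estimator considered. The next lemma uses no smoothness.

**Lemma 4.** *For every bounded measurable $\chi$, $\ \|\psi-\chi\|_N\le\|S_\bullet-\chi\|_{P_0}+o_p(1)$.*

**Proof.** For $\hat\eta_W$ this follows from (5.3). Consider $\hat\eta_Z$ and fix $\delta>0$. We construct one good candidate and then compare the selected candidate with it.

*Approximation of $U$.* For a matrix function $a(W)$, put $\|a\|_*=\|aT\|_{P_0}$. Since $J$ is bounded, $\|a\|_{P_0}\le M\|a\|_*$. The two norms are equivalent for functions supported on any one $D_m$.

Let $p_j=P_0(W\in D_j\mid Z)$. For $m\ge j$, define

$$U_{jm}=1\{p_j\ge1/2\}\,\big[U1_{D_m}-1_{D_j}E_0(U1_{D_m}\mid Z)/p_j\big].$$

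This function is supported on $D_m$ and satisfies $E_0(U_{jm}\mid Z)=0$. As $m\to\infty$, $E_0(U1_{D_m}\mid Z)\to0$ in $L^2$. As $j\to\infty$, $p_j\to1$ almost surely. We may therefore fix $j$ and $m$ with $\|U_{jm}-U\|_*<\delta$.

Write $D=D_m$. Let $\Lambda$ bound $|J^{-1}|$ on $D$, uniformly in $\alpha$ and in $\eta$ near $\eta_0$. Choose a dyadic step function $a$, supported on $D$, with $\Lambda\|a-U_{jm}\|_{P_0}^2<\delta^2$. Put $\bar a_n(Z)=E_n(a\mid Z,W\in D)$, and define $\bar a_0$ likewise. By Jensen's inequality,

$$\|a-U\|_*<2\delta,\qquad \Lambda E_0(1_D|\bar a_0|^2)<\delta^2. \tag{5.5}$$

Furthermore,

$$E_n(1_D|\bar a_n|^2)=E_n|a|^2-\min_\gamma E_n\{1_D|a-\gamma(Z)|^2\},$$

where the minimum may be restricted to $|\gamma|\le\sup|a|$. Convergence in total variation thus gives $E_n(1_D|\bar a_n|^2)\to E_0(1_D|\bar a_0|^2)$.

*The fixed candidate.* W.h.p., $(D,a)$ is a candidate. Let $\hat U'_i$ be its residuals. At most $\tau^{-d}\log^2n+N/\log n=o(N)$ observations in $D$ belong to cubes that are not retained. On the other observations in $D$, $\hat U'=a-\Pi a$, where $\Pi$ is the least squares projection. Its rank is at most $\tau^{-d}(1+\log\log n)^d=o(N)$.

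Given all pairs $(Z_i,1_D(W_i))$, the projection $\Pi$ is fixed. The variables $a(W_i)-\bar a_n(Z_i)$ with $W_i\in D$ are then independent, centered and bounded. Hence the squared Euclidean norm of $\Pi(a-\bar a_n)$ has mean $o(N)$. Since $\Pi$ is a contraction, (5.5) yields

$$\|(\hat U'-a)\tilde T\|_N\le\delta+o_p(1). \tag{5.6}$$

*The selected candidate.* Choose a dyadic step function $\gamma(z)$ with $\|(\gamma-\Gamma)R\|_{P_0}<\delta$. This is possible by truncating $\Gamma$ and using the boundedness of $R$. Put

$$\zeta_i=G_i\{\tilde K_i\tilde T_i-\gamma(Z_i)\tilde R_i\}.$$

For large $n$, $\gamma$ is constant on fine cubes. Residuals sum to zero in each fine cube, so *every* candidate satisfies

$$\sum_i\int(\hat U_i\tilde T_i)^\top\gamma(Z_i)\tilde R_i\,\tilde f_i\,dy=\sum_i\operatorname{tr}\{\hat U_i\gamma(Z_i)^\top\}=0.$$

Thus (2.4) differs from $N\|\hat U\tilde T-\zeta\|_N^2$ by a quantity that does not depend on the candidate.

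By (5.3) and (5.5), $\|a\tilde T-\zeta\|_N\le3\delta+o_p(1)$. Together with (5.6), this shows that the minimizer satisfies $\|\hat U\tilde T-\zeta\|_N\le4\delta+o_p(1)$.

Finally, $\hat U\tilde T-\zeta=\psi-G(\tilde S-\gamma\tilde R)$. Another use of (5.3) gives

$$\|\psi-\chi\|_N\le\|S_Z-\chi\|_{P_0}+5\delta+o_p(1).$$

Since $\delta$ is arbitrary, the lemma follows. ∎

**Lemma 5.** *Under the assumptions of Theorem 1(b), uniformly over candidates,*

$$N^{-1}\sum_i\hat U_i\pi_n(Z_i)=o_p(n^{-1/2}).$$

**Proof.** There are $n^{o(1)}$ pairs $(D,E)$, where $D$ is a union of boxes and $E$ is a box in $D$. Each $a$ is a combination of the indicators $1_E$ with coefficients at most $\log n$. It therefore suffices to bound, uniformly over these pairs and over $c$, the inner products

$$\langle(I-\Pi)1_E,\ \pi_{nc}\rangle .$$

They are taken over the observations in $D$ that belong to retained cubes.

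Over a fine cube $Q$, the sets $D$ and $E$ have the forms $A\times Q$ and $A'\times Q$. Put

$$g(z)=P_n(V\in A\mid Z=z),\qquad \bar g(z)=P_n(V\in A'\mid Z=z)/g(z).$$

Suppose first that $t>0$. Then $g$ oscillates by at most $M\tau^{\min(t,1)}$ on $Q$. If $\inf_Qg<1/(8\log n)$, it follows that $\sup_Qg\le1/(6\log n)$ for large $n$. Given the $Z_i$, the count needed to retain $Q$ is then at least six times its mean and at least $\log^2n$. Chernoff's inequality bounds the probability of retention by $2^{-\log^2n}$.

Hence, w.h.p., $g\ge1/(8\log n)$ on all retained cubes, simultaneously for all $D$. On such a cube, Condition D and the quotient rule bound the $t$-Hölder norm of $\bar g$ by $M(\log n)^{\lceil t\rceil+1}$. So $\bar g$ is within $n^{o(1)}\tau^t$ of a polynomial of degree below $t$. When $t=0$, we use only $0\le\bar g\le1$.

Similarly, $\pi_{nc}$ is within $M\tau^s$ of a polynomial of degree below $s$ on each fine cube. Write

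$$\langle(I-\Pi)1_E,\pi_{nc}\rangle=\langle(I-\Pi)\bar g,(I-\Pi)\pi_{nc}\rangle+\langle1_E-\bar g,(I-\Pi)\pi_{nc}\rangle .$$

The first term is at most $n^{1+o(1)}\tau^{s+t}$ in absolute value. Given all $(Z_i,1_D(W_i))$, the second has mean zero and variance at most $MN\tau^{2s}$. Chebyshev's inequality and a union bound show that the quantity in the lemma is

$$O_p\{n^{o(1)}(\tau^{s+t}+n^{-1/2}\tau^s)\}.$$

Since $\tau=n^{-1/d+o(1)}$, $s>0$ and $s+t>d/2$, this is $o_p(n^{-1/2})$. ∎

**Proof of Theorem 1.** Let $\mathcal I_\bullet=E_0S_\bullet S_\bullet^\top=E_0S_\bullet S^\top$. Approximate $S_\bullet$ in $L^2(P_0)$ by bounded functions $\chi$. Lemma 4, (5.3) and the Cauchy–Schwarz inequality give $\|\psi\|_N=O_p(1)$ and $\hat{\mathcal I}\to\mathcal I_\bullet$ in probability.

Let $f_i^n=\pi_n(Z_i)^\top\mathbf f(\cdot\mid X_i;\eta_n)$ be the true conditional density. We have $\psi_i=0$ unless $i$ is good. By (5.1) and the contraction property of least squares, w.h.p.,

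$$|\psi_i(y)|\le n^{o(1)}(1+|\hat U_i|)(1+y^2),\qquad N^{-1}\sum_i|\hat U_i|^2\le M\log^2n. \tag{5.7}$$

For $|x|\le\log n$ and $\eta$ near $\eta_0$, the first two $\eta$-derivatives of $f_c$ have absolute integrals $n^{o(1)}$ against $1+y^4$.

By (2.1), $\int\psi_i\,\mathbf f(\cdot\mid X_i;\tilde\eta)^\top dy=\hat U_i$. Expanding $f_i^n$ in $\eta$ around $\tilde\eta$ therefore gives

$$\frac1N\sum_i\int\psi_if_i^n\,dy=\frac1N\sum_i\hat U_i\pi_n(Z_i)+\check{\mathcal I}(\eta_n-\tilde\eta)+O_p(n^{-1+o(1)}),$$

where

$$\check{\mathcal I}=\frac1N\sum_i\sum_c\pi_{nc}(Z_i)\int\psi_i\,\{\partial_\eta f_c(\cdot\mid X_i;\tilde\eta)\}^\top dy .$$

Replacing $\pi_n$ by $\tilde\pi$ in $\check{\mathcal I}$ gives $\hat{\mathcal I}$. So $\check{\mathcal I}-\hat{\mathcal I}=o_p(1)$, by (5.4) and the Cauchy–Schwarz inequality.

The first term on the right is zero for $\hat\eta_W$. It is $o_p(n^{-1/2})$ for $\hat\eta_Z$, by Lemma 5. Consequently, (2.5) equals

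$$\eta_n+\hat{\mathcal I}^{-1}\frac1N\sum_i\Big\{\psi_i(Y_i)-\int\psi_if_i^n\,dy\Big\}+o_p(n^{-1/2}). \tag{5.8}$$

Condition on the first two parts and on the covariates of the third. Then the $\psi_i$ are fixed and the $Y_i$ are independent. Replace $\psi$ by a bounded $\chi$ in the centered sum of (5.8), normalized by $N^{-1/2}$. The resulting error has conditional second moment at most

$$\frac1N\sum_i\int|\psi_i-\chi(\cdot,W_i)|^2f_i^n\,dy\le\frac2\epsilon\|\psi-\chi\|_N^2+o_p(1)\le\frac2\epsilon\|S_\bullet-\chi\|_{P_0}^2+o_p(1).$$

In the first inequality, (5.7) lets us replace $\eta_n$ by $\tilde\eta$ for the good observations. The others contribute $o_p(1)$, because $\chi$ is bounded.

Now average over the three rotations. Up to an error that is arbitrarily small in probability when $\chi$ is close to $S_\bullet$, the normalized estimation error is

$$\mathcal I_\bullet^{-1}n^{-1/2}\sum_{i=1}^n\{\chi(Y_i,W_i)-E_n(\chi\mid W_i)\}.$$

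The summands are bounded and independent, and their covariance converges to $E_0\operatorname{Var}(\chi\mid W)$. Apply the central limit theorem and let $\chi\to S_\bullet$, recalling that $E_0(S_\bullet\mid W)=0$. This proves both limit laws. When $P_n=P_0$, it also proves the linear expansions. ∎

We turn to the lower bounds. Write $H^2(P,P')=\int(\sqrt{dP}-\sqrt{dP'})^2$. A family $\{\bar P_{n,h}:h\in\mathbb R^k\}$ is locally asymptotically normal (LAN) with information $\mathcal I'$ if, under $\bar P_{n,0}$ and for every $h$,

$$\log\frac{d\bar P_{n,h}}{d\bar P_{n,0}}=h^\top\Delta_n-\tfrac12h^\top\mathcal I'h+o_p(1),\qquad\Delta_n\xrightarrow{D}N(0,\mathcal I').$$

**Lemma 6.** *Let $P_0$, $s$ and $t$ be as in Theorem 2(b), and let $\delta>0$. Let $h$ range over a sufficiently small neighborhood of zero, or over $\mathbb R^k$ if $s+t<d/2$. For each $h$ and all large $n$, there is a finitely supported prior on members of $\mathcal P$ with parameter $\eta_0+h/\sqrt n$. Its support converges to $P_0$ uniformly in $\varrho$. The resulting mixtures $\bar P_{n,h}$ of $n$-fold products satisfy the following.*

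*(i) $\limsup_nH^2(\bar P_{n,h},\bar P_{n,0})\le h^\top(\mathcal I_W+2\delta I)h/4$.*

*(ii) If $s+t<d/2$, every subsequence has a further subsequence along which the family is LAN, with information between $\mathcal I_W$ and $\mathcal I_W+\delta I$.*

**Proof.** *The direction to be imitated.* By (2.1), the rows of $KJ^{-1}$ sum to zero. Truncate this matrix function, and approximate it in $L^2(\mu_0)$ by

$$\sum_{j=1}^{j_0}1_{A_j}(v)\,c_j(z)\,u_j^\top .$$

Here the $c_j$ are $\mathbb R^k$-valued dyadic step functions, and $u_j\in\mathbb R^C$ satisfies $u_j^\top\mathbf 1=0$. Put $e_j(v,z)=1_{A_j}(v)-P_0(A_j\mid z)$. Approximate $\sum_jP_0(A_j\mid z)c_j(z)u_j^\top$ in $L^2$ by a smooth function $\gamma(z)$ with $\gamma\mathbf 1=0$.

Take $\varphi\in C_c^\infty((0,1)^d)$ with $0\le\varphi\le1$, equal to one outside a set of small Lebesgue measure. Partition $[0,1]^d$ into cubes $Q$ of side $\tau$, where now $\tau$ is the largest power of two with $n\tau^d\le\kappa$, and $\kappa\le1$ is chosen below. Let $\varphi_n$ be the rescaled copy of $\varphi$ on each $Q$. Define

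$$b_n=\gamma+\varphi_n^2\sum_je_jc_ju_j^\top .$$

The $b_n$ are uniformly bounded. Since $R$ and the density of $Z$ are bounded, the approximations can be chosen so that $\|(b_n-KJ^{-1})R\|_{P_0}^2\le\delta$ for all $\tau$. Because $S_W$ is conditionally orthogonal to $R$,

$$\mathcal I_W\le\mathcal I_n:=E_0(S-b_nR)(S-b_nR)^\top\le\mathcal I_W+\delta I. \tag{5.9}$$

Constants below may depend on these choices, but not on $\kappa$ or $n$.

*The prior.* There are two cases.

- If $s+t<d/2$, take $\kappa=1/\log n$, and choose $s'>s$ and $t'>t$ with $s'+t'<d/2$.
- If $s+t=d/2$, take $(s',t')=(s,t)$, and let $\kappa$ be a small constant.

Put $a_1=\xi\tau^{s'}$ and $a_2=\xi\tau^{t'}$ for a small constant $\xi>0$. Both tend to zero. The product $\sqrt n\,a_1a_2$ tends to infinity in the first case and is bounded away from zero in the second. For large $n$, each $c_j$ is constant on each $Q$, and

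$$\theta_{Qj}=\frac{j_0\,c_j(Q)^\top h}{\sqrt n\,a_1a_2}\in[-1,1]$$

for $h$ in the stated range.

Independently for each $Q$, draw $j$ uniformly from $\{1,\dots,j_0\}$. Given $j$, draw signs $(\lambda,\lambda')$ with probabilities $(1-\theta_{Qj}\lambda\lambda')/4$. Keep the law of $Z$ fixed, and for $z\in Q$ set

$$\begin{aligned}\eta&=\eta_0+h/\sqrt n,\\ \pi(z)&=\pi_0(z)-\gamma(z)^\top h/\sqrt n+a_1\lambda\varphi_n(z)u_j,\\ P(dv\mid z)&=\{1+a_2\lambda'\varphi_n(z)e_j(v,z)\}\,P_0(dv\mid z).\end{aligned} \tag{5.10}$$

The change in $\pi$ has $s$-Hölder norm at most $Ma_1\tau^{-s}+O(n^{-1/2})$. On $Q$, the change in $P(A\mid z)$ is

$$a_2\lambda'\varphi_n(z)\{P_0(A\cap A_j\mid z)-P_0(A\mid z)P_0(A_j\mid z)\}.$$

For $t>0$, this has $t$-Hölder norm at most $Ma_2\tau^{-t}$ on $[0,1]^d$, uniformly in $A$. Since $P_0$ is interior, all these laws belong to $\mathcal P$ when $\xi$ is small and $n$ is large. They converge uniformly to $P_0$ in $\varrho$.

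Given the $Z_i$, the mixture $\bar P_{n,h}$ is a product over cubes. We treat two kinds of cubes separately.

*Cubes with one observation.* The signs have mean zero, and $E(\lambda\lambda'\mid j)=-\theta_{Qj}$. Averaging (5.10) shows that $V$ has law $P_0(dv\mid z)$ and that $Y$ has conditional density

$$\{\pi_0(z)-b_n(v,z)^\top h/\sqrt n\}^\top\mathbf f(y\mid x;\eta_0+h/\sqrt n). \tag{5.11}$$

This is a model in which the proportions depend on $v$.

The map $(\eta,\alpha)\mapsto\sqrt{f_\alpha}$ is continuously differentiable in $L^2(dy)$, with derivative bounded by $M(1+|x|)$. By dominated convergence, (5.11) is differentiable in quadratic mean, uniformly over bounded $b_n$, with score $S-b_nR$. The expected sum of the squared Hellinger distances from $h=0$ over these cubes is therefore at most $h^\top\mathcal I_nh/4+o(1)$.

*Cubes with $m\ge2$ observations.* Take as reference law the product law given by (5.10) with $a_1=a_2=0$. Relative to it, the density of the observations in the cube is the uniform average over $(j,\lambda,\lambda')$ of

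$$(1-\theta_{Qj}\lambda\lambda')\prod_{i=1}^m(1+a_1\lambda B_{ij})\prod_{i=1}^m(1+a_2\lambda'B'_{ij}),$$

where $|B_{ij}|,|B'_{ij}|\le M$. For large $n$, every factor in the two products lies in $[1/2,3/2]$.

The average over the signs of the term containing $\theta_{Qj}$ factors into a $\lambda$-average and a $\lambda'$-average. These are bounded by $M^ma_1$ and $M^ma_2$. So this term is at most $M^m|h|/\sqrt n$ in absolute value. Deleting it leaves a probability density that is at least $4^{-m}$, and changes the law by at most $M^m|h|^2/n$ in $H^2$.

After the deletion, $h$ enters only through $\eta$ and $\gamma^\top h/\sqrt n$. Convexity and subadditivity of $H^2$ now bound the total squared distance between the laws of the cube at $h$ and at $0$ by

$$M^m\,\frac{|h|^2}n\sum_{i:Z_i\in Q}E_0(1+|V|^2\mid Z_i).$$

Given $Z_i$, the probability that its cube contains exactly $r$ other observations is at most $(M\kappa)^r/r!$. The expected sum of these bounds over all cubes with $m\ge2$ is therefore at most $M\kappa|h|^2$.

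*Conclusion.* Adding the two contributions and using (5.9) proves (i), once $M\kappa\le\delta/4$.

For (ii), we have $\kappa\to0$. The cubes with $m\ge2$ then contribute $o_p(1)$ to the log-likelihood ratio, since their total Hellinger distance tends to zero. Under $h=0$, replace each of their observations by a fresh draw from $P_0(\cdot\mid Z_i)$. The result is an independent sample from $P_0$. The fresh draws contribute $o_p(1)$ to the log-likelihood ratio of (5.11), because their total squared Hellinger distance is also $O(\kappa)$.

Thus the log-likelihood ratio agrees, up to $o_p(1)$, with that of $n$ independent observations from (5.11). Differentiability in quadratic mean gives the LAN expansion along any subsequence on which $\mathcal I_n$ converges. The Lindeberg condition holds because $|S-b_nR|\le|S|+M$. ∎

**Proof of Theorem 2.** (a) The upper bounds follow from Theorem 1, since it holds along every sequence converging to $P_0$ and $\ell$ is bounded and continuous.

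For the lower bounds we use the local asymptotic minimax theorem (van der Vaart and Wellner, 1996, Theorem 3.11.5). In a LAN family with nonsingular information $\mathcal I'$, every sequence of statistics $T_n$ satisfies

$$\sup_{F\text{ finite}}\ \liminf_n\ \max_{h\in F}E_{n,h}\,\ell(T_n-h)\ge E\,\ell\{N(0,\mathcal I'^{-1})\}.$$

Suppose that $s+t<d/2$. Fix a radius and a sequence of estimators, and pass to a subsequence along which the limit inferior of the maximal risk is attained. Apply the theorem to $T_n=\sqrt n(\hat\eta-\eta_0)$ in the family of Lemma 6(ii). For each $h$, the risk under $\bar P_{n,h}$ is an average of risks at laws that eventually lie in the given neighborhood. Letting $\delta\to0$ in Lemma 6 gives the bound with $\mathcal I_W$.

Suppose that $s+t>d/2$. Use the submodel $(\eta_0+h/\sqrt n,\ \pi_0-\gamma^\top h/\sqrt n,\ \mu_0)$, where $\gamma$ is smooth and $\gamma\mathbf 1=0$. It lies in $\mathcal P$ for large $n$ and is LAN with score $S-\gamma R$. Letting $\gamma R\to\Gamma R$ in $L^2(P_0)$ gives the bound with $\mathcal I_Z$.

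(b) Let $Y_\infty$ have the common limit law. Convergence along all sequences implies uniform convergence over the supports of the priors in Lemma 6. Hence $\sqrt n(\hat\eta-\eta_0)$ converges in law to $Y_\infty+h$ under $\bar P_{n,h}$.

Let $g$ be smooth and bounded, with bounded gradient. The Cauchy–Schwarz inequality and Lemma 6(i) give

$$\{Eg(Y_\infty+h)-Eg(Y_\infty)\}^2\le\tfrac12h^\top(\mathcal I_W+2\delta I)h\,\{Eg^2(Y_\infty+h)+Eg^2(Y_\infty)\}.$$

Let $h\to0$ along a direction $h_1$, and then let $\delta\to0$. We obtain

$$\{h_1^\top E\nabla g(Y_\infty)\}^2\le h_1^\top\mathcal I_Wh_1\;Eg^2(Y_\infty).$$

Let $g$ run through smooth truncations of $b^\top(\,\cdot-EY_\infty)$, and take $h_1=\mathcal I_W^{-1}b$. This gives $b^\top\Sigma b\ge b^\top\mathcal I_W^{-1}b$ for all $b$. ∎

**Proof of Theorem 3.** Consider the laws $(\eta_0+\Delta\eta,\ \pi_0+\Delta\pi,\ (1+g)\mu_0)$. Here $\mathbf 1^\top\Delta\pi=0$, and $g$ is measurable with $\int g(v,z)P_0(dv\mid z)=0$ for every $z$. The triples $(\Delta\eta,\Delta\pi,g)$ for which

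$$|\Delta\eta|+\max_c\|\Delta\pi_c\|_s+\sup|g|+\sup_A\Big\|\int_Ag(v,\cdot)\,P_0(dv\mid\cdot)\Big\|_t$$

is finite form a Banach space with this norm. The last term is omitted when $t=0$.

A small open ball $\mathcal B$ around zero consists of interior points of $\mathcal P$ with the same law of $Z$. After shrinking the ball, $\mathcal I_Z\ne\mathcal I_W$ throughout $\mathcal B$. Otherwise $KJ^{-1}$ would be $\mu_0$-almost surely a function of $Z$ along a sequence converging to $P_0$, and hence also at $P_0$.

Suppose that an estimator as in the theorem exists, and label it closest to $\eta_0$. Let $F_n(P)$ be the law of $\sqrt n\{\hat\eta-\eta(P)\}$ under $P$. Each $F_n$ is continuous on $\mathcal B$ for the bounded Lipschitz metric $d_{BL}$, and the $F_n$ converge pointwise. For each $j$, the relatively closed sets

$$E_{jm}=\{P\in\mathcal B:\ d_{BL}(F_n(P),F_{n'}(P))\le1/j\ \text{ for all }n,n'\ge m\},\qquad m\ge1,$$

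therefore cover $\mathcal B$. By Baire's theorem, some $P_1\in\mathcal B$ lies, for every $j$, in the interior of some $E_{jm}$.

If $P_n\to P_1$ in norm, comparison with $F_m$ shows that

$$\limsup_nd_{BL}\big(F_n(P_n),\,N\{0,\mathcal I_Z(P_1)^{-1}\}\big)\le2/j\quad\text{for every }j.$$

So the limit law is the same along all sequences that converge to $P_1$ in norm.

Now build the laws (5.10) around $P_1$. Since $s'>s$ and $t'>t$, the bounds following (5.10) show that they converge to $P_1$ uniformly in this norm. The proof of Theorem 2(b) uses only these laws, so it gives $\mathcal I_Z(P_1)^{-1}\ge\mathcal I_W(P_1)^{-1}$. By (2.2), the two matrices are then equal. This contradicts the choice of $\mathcal B$. ∎

## REFERENCES

Bickel, P. J., Klaassen, C. A. J., Ritov, Y., and Wellner, J. A. (1993). *Efficient and Adaptive Estimation for Semiparametric Models*. Johns Hopkins University Press.

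Bierens, H. J. (1982). Consistent model specification tests. *Journal of Econometrics*, 20, 105–134.

Bonhomme, S. (2012). Functional differencing. *Econometrica*, 80, 1337–1385.

Bonhomme, S., Jochmans, K., and Weidner, M. (2026). Orthogonal moments in likelihood models. arXiv:2609.31561.

Chernozhukov, V., Chetverikov, D., Demirer, M., Duflo, E., Hansen, C., Newey, W., and Robins, J. (2018). Double/debiased machine learning for treatment and structural parameters. *Econometrics Journal*, 21, C1–C68.

Donald, S. G. and Newey, W. K. (1994). Series estimation of semilinear models. *Journal of Multivariate Analysis*, 50, 30–40.

Huang, M. and Yao, W. (2012). Mixture of regression models with varying mixing proportions: a semiparametric approach. *Journal of the American Statistical Association*, 107, 711–724.

Newey, W. K. and Robins, J. M. (2018). Cross-fitting and fast remainder rates for semiparametric estimation. arXiv:1801.09138.

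Ritov, Y. and Bickel, P. J. (1990). Achieving information bounds in non and semiparametric models. *Annals of Statistics*, 18, 925–938.

Robins, J. M. and Ritov, Y. (1997). Toward a curse of dimensionality appropriate (CODA) asymptotic theory for semi-parametric models. *Statistics in Medicine*, 16, 285–319.

Robins, J., Tchetgen Tchetgen, E., Li, L., and van der Vaart, A. (2009). Semiparametric minimax rates. *Electronic Journal of Statistics*, 3, 1305–1321.

Severini, T. A. and Wong, W. H. (1992). Profile likelihood and conditionally parametric models. *Annals of Statistics*, 20, 1768–1802.

van der Vaart, A. W. (1996). Efficient maximum likelihood estimation in semiparametric mixture models. *Annals of Statistics*, 24, 862–878.

van der Vaart, A. W. and Wellner, J. A. (1996). *Weak Convergence and Empirical Processes*. Springer.

Xiang, S. and Yao, W. (2020). Semiparametric mixtures of regressions with single-index for model based clustering. *Advances in Data Analysis and Classification*, 14, 261–292. arXiv:1708.04142.

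Xiang, S., Yao, W., and Yang, G. (2019). An overview of semiparametric extensions of finite mixture models. *Statistical Science*, 34, 391–404.

Xue, J. and Yao, W. (2022). Machine learning embedded semiparametric mixtures of regressions with covariate-varying mixing proportions. *Econometrics and Statistics*, 22, 159–171.

Young, D. S. and Hunter, D. R. (2010). Mixtures of regressions with predictor-dependent mixing proportions. *Computational Statistics and Data Analysis*, 54, 2253–2266.
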